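# Minimizing All-to-All Communication Time Without Padding or Alternating Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) inference exchanges tokens among GPUs by all-to-all communication. The main theorem of Li et al. (arXiv:2410.17043) says that, on a homogeneous cluster, some contention-free order completes this exchange in the time the busiest GPU needs for its own traffic. This is equivalent to Kőnig's edge-colouring theorem, whose short proofs either exchange colours along a path or pad the graph until it is regular.

This paper gives a proof that does neither. Set aside one token at a least-loaded port, and schedule the other tokens by induction. Any slot in which that port is idle, with the token put back if it fits, serves every bottleneck port and can be sent first. The proof is one induction and a count, and it relies on no other result.

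## 1 Introduction

An MoE layer cannot proceed until its all-to-all communication ends, and the order in which tokens are sent affects how long this takes. Li et al. [1] identify the minimum time in their Theorem 4.2: it is the largest row or column sum of the traffic matrix, divided by the bandwidth. Their analyses of heterogeneous clusters and of expert colocation build on this theorem.

Their argument adds artificial traffic until all row and column sums agree, justifies this by Farkas' Lemma, and then fills one time slot after another. Shorter proofs exist, because the statement is the edge-colouring theorem for bipartite multigraphs. The simplest we know are Kőnig's [2] and Rizzi's [3]. Kőnig repairs a schedule along an alternating path. Rizzi avoids paths, but needs equal loads and adds artificial edges to maintain them.

In this paper, we show that *both devices can be dropped if the induction works at a least-loaded port*. If that port is not a bottleneck, it can afford to wait. If it is one, all loads are already equal and there is nothing to pad. We have not found this argument in the literature, although for so classical a theorem we cannot rule out an earlier appearance.

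## 2 Preliminaries

We first fix the model (§2.1) and then locate the difficulty (§2.2).

### 2.1 All-to-All Communication

**Network.** As in [1], $n$ GPUs are joined by a non-blocking switch. Each GPU has a *sending port* and a separate *receiving port*. Each port carries at most $B$ tokens per unit time.

**Traffic.** GPU $i$ has $d_{ij}$ tokens for GPU $j$. Local tokens do not cross the network, so we set $d_{ii}=0$. A token *uses* two ports: the sending port of its source and the receiving port of its destination. The *load* of a port is the number of tokens that use it. The loads are thus the row and column sums of $\mathbb D=(d_{ij})$.

**Transmission orders.** An order is *contention-free* if each port takes part in at most one transfer at a time. A *matching* is a set of tokens no two of which use the same port. A matching can be sent without contention in one *time slot* of length $1/B$.

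### 2.2 The Scheduling Difficulty

To finish as early as the busiest ports allow, every slot must serve all of them. A greedy choice can fail even when all loads are equal. Suppose each of three GPUs has one token for each of the other two. After choosing $1\to2$ and $2\to1$, no token of GPU 3 fits in the slot.

Step 2 of [1, Appendix A] observes that every receiver is the destination of some token. It does not show that these tokens can be chosen from distinct senders. That choice is the substance of the theorem, and §4 proves that it can be made.

## 3 Overview

**Homogeneous clusters (§4).** We delete one token and schedule the rest. We do not try to extend that schedule. We keep just one of its slots, show that it is a valid first slot for the whole traffic, and leave the remainder to the induction. This section contains the entire proof of the main theorem.

**Divisible traffic (§5).** A limit extends the result to real traffic volumes and unequal transfer rates. The main theorem does not depend on this extension.

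## 4 Scheduling Tokens on Homogeneous Clusters

**Solution overview.** We first choose a matching, then check that it serves every bottleneck, and finally remove it.

**Theorem 1** (Theorem 4.2 of [1]). *The minimum communication time is*

$$
b_{max}=\frac1B\,\max\Big(\max_i\sum_{j=1}^n d_{ij},\ \max_j\sum_{i=1}^n d_{ij}\Big).
$$

*It is attained by a contention-free order that sends each token whole, at full bandwidth.*

*Proof.* Under any schedule, with or without contention, the busiest port needs time $b_{max}$. It therefore suffices to prove the following for every integer $b\ge0$, and to apply it with $b$ equal to the largest load.

> $(*)$ *If every load is at most $b$, the tokens can be partitioned into $b$ matchings, some possibly empty.*

We use induction on the number $m$ of tokens, for all $b$ at once. The case $m=0$ is trivial. Let $m\ge1$, discard the ports of load zero, and call a port *full* if its load is $b$.

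**1. Choose a matching.** Let $u$ be a port of least load, sending or receiving. Let $e$ be a token that uses $u$, and let $v$ be its other port. By induction, the tokens other than $e$ can be partitioned into $b$ matchings. Fewer than $b$ of these tokens use $u$, so one of the matchings, $M$, misses $u$. If $M$ also misses $v$, add $e$ to it. Either way, $M$ is now a matching that uses $v$.

**2. Show that $M$ uses every full port.** A full port other than $u$ and $v$ has one token in each of the $b$ matchings, so $M$ uses it. This leaves $u$. If $u$ is full, then by its minimality every port is full, so there are $m/b$ sending ports and $m/b$ receiving ports. A matching uses equally many ports of the two kinds, so $M$ cannot miss $u$ alone.

**3. Remove $M$.** The tokens outside $M$ number fewer than $m$, and their loads are at most $b-1$. By induction they can be partitioned into $b-1$ matchings. Together with $M$, these prove $(*)$. ∎

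**Example.** Take the tokens $1\to2$, $1\to3$, $2\to1$, $2\to3$ from [1, §3], with $b=2$. Let $u$ be the receiving port of GPU 2, so that $e$ is $1\to2$. The other tokens split into $\{1\to3,\ 2\to1\}$ and $\{2\to3\}$. Take the first as $M$. The token $e$ does not fit in it, yet $M$ uses all three full ports. What remains is the matching $\{1\to2,\ 2\to3\}$.

> ***Takeaway 1***
> - After a token at a least-loaded port is set aside, any slot in which that port is idle yields an optimal first slot.
> - If the token does not fit in that slot, no repair is needed.

## 5 Scheduling Divisible Traffic on Heterogeneous Clusters

Now let the $d_{ij}$ be non-negative real numbers, and allow transfers to be paused and resumed. Suppose a transfer from GPU $i$ to GPU $j$ runs at rate $r_{ij}>0$ when it has both ports to itself.

**Solution overview.** We cut the transfers into pieces of equal duration, apply $(*)$, and let the duration tend to zero. The resulting statement is classical [8, 9].

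**Theorem 2.** *The minimum time of a contention-free schedule is the largest row or column sum $T$ of the matrix with entries $t_{ij}=d_{ij}/r_{ij}$.*

*Proof.* A port handles its transfers one at a time, so time $T$ is necessary.

For each integer $k\ge1$, apply $(*)$ to the token counts $\lfloor kt_{ij}\rfloor$ with $b=\lfloor kT\rfloor$. Record each matching as a 0–1 matrix $P$ with at most one 1 in each row and column. Let $\lambda_P^{(k)}$ be the number of occurrences of $P$, divided by $k$. Then

$$
\sum_P\lambda_P^{(k)}\le T,\qquad \sum_P\lambda_P^{(k)}P_{ij}=\frac{\lfloor kt_{ij}\rfloor}{k}.
$$

There are finitely many matrices $P$, and every coefficient lies in $[0,T]$. Along a subsequence, the coefficients therefore converge to numbers $\lambda_P\ge0$ with $\sum_P\lambda_P\le T$ and $\sum_P\lambda_PP_{ij}=t_{ij}$. Running the transfers of each $P$ for time $\lambda_P$ delivers all the traffic. ∎

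The choice $r_{ij}=B$ gives the formula of Theorem 1 for real volumes. The choice $r_{ij}=B_i$, the sender's bandwidth, gives the formula displayed in Theorem 5.2 of [1]. The choice $r_{ij}=\min(B_i,B_j)$ gives the variant described in its Appendix B. We make no claim about the further assertion in that theorem that the homogeneous order itself stays optimal.

> ***Takeaway 2***
> - For divisible traffic, the same formula holds with transfer times in place of token counts.

## 6 Evaluation

We compare the proof of $(*)$ with earlier proofs, each taken from first principles and for arbitrary loads.

**Q1: What does the proof remove?** Each earlier proof needs auxiliary steps that have their own justification.

| Proof | Auxiliary steps |
|---|---|
| Li et al. [1] | Pad to equal loads using Farkas' Lemma. Find a perfect matching (see §2.2). |
| Via Hall's theorem [4] | Pad to equal loads. Verify Hall's condition. Prove Hall's theorem. |
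| Kőnig [2]; see also [5] | Show that two matchings form paths and cycles. Use parity to exclude a path joining the ends of the new edge. Check that exchanging colours on a path is valid. |
| Schrijver [6], Alon [7] | Pad to equal loads. Reweight along cycles or split along Euler tours. Show that a perfect matching results. |
| Rizzi [3] | Pad to equal loads. Delete two vertices and restore equal loads with new edges. Count these edges to find a matching that avoids them. |

The proof in §4 builds no path, cycle or artificial token. Every instance it considers is a subset of the given tokens. Apart from the pigeonhole principle, it needs only that equal loads force equally many sending and receiving ports.

Kőnig's and Rizzi's proofs also fit in a paragraph once their auxiliary steps are taken as routine. The gain over them is that these steps disappear, including the inner iteration that traces a path or completes the padding.

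**Q2: What does it cost?** The statement loses nothing. However, the induction hypothesis is invoked twice, as in Rizzi's proof, so the literal recursion is not an efficient scheduler. The algorithms in [6, 7] are the appropriate way to compute an optimal order.

## 7 Related Work

**Edge colouring.** With ports as vertices and tokens as edges, $(*)$ is Kőnig's theorem [2]. The closest proof to ours is Rizzi's [3], and we take from it the plan of colouring a smaller graph, keeping one colour class, and applying induction again. His smaller graph is a newly built regular graph. Ours is the given graph minus one edge, which the choice of a minimum-degree endpoint makes sufficient.

**Removing one colour class.** Removing a matching that covers all vertices of maximum degree is a standard reduction, and it underlies preemptive open-shop scheduling [8]. A similar use of one colour class appears in the usual proof of Lovász's replication lemma for perfect graphs [10]. The count in Step 2 is a simple instance of the familiar parity argument for edge colourings.

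**All-to-all scheduling.** Recent GPU schedulers [11, 12] obtain contention-free stages from Birkhoff's decomposition [9]. Their subject is the computation of schedules for practical networks, whereas ours is the proof that an optimal order exists.

## 8 Conclusion

The minimum all-to-all communication time follows from one induction on the number of tokens. Working at a least-loaded port removes the need for artificial traffic, linear programming duality, Hall's theorem and alternating paths. The same three steps prove Kőnig's edge-colouring theorem for all finite bipartite multigraphs.
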